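# Weighted Blowups with Auxiliary Parameters: a Complete Intersection Criterion and Application to Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract—** A weighted blowup estimates a learning coefficient by counting weights, and auxiliary parameters can greatly improve the estimate. We determine the reach of this method. With any number of auxiliary parameters, one weighted blowup attains the complex log canonical threshold of an ideal if and only if finitely many valuations computing the threshold have a complete intersection as their joint graded ring. For a function whose threshold is less than one, the same criterion decides whether a weighted blowup succeeds after a nondegenerate quadratic form is added. As an application, we construct a multinomial model with three parameters whose learning coefficient is neither attained nor approached, whatever quadratic form, coordinates and weights are chosen. Three is the least possible number of parameters.

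## 1. Introduction

Let $H(\omega)$ be the Kullback information from a true distribution to a learning machine with parameter $\omega\in\mathbf R^d$, and let $\varphi$ be a prior density. The largest pole $-\lambda$ of

$$\zeta(\tau)=\int H(\omega)^\tau\varphi(\omega)\,d\omega$$

determines the Bayes generalization error $G(N)=\lambda/N+o(1/N)$ for $N$ samples [17]. Computing the learning coefficient $\lambda$ is therefore a basic task of singular learning theory.

Recursive blowups gave $\lambda$ for reduced rank regression [1], and Newton diagrams were used for binomial mixtures [18]. Matsuda and Watanabe [10] proposed weighted blowups. For two trinomial components and a one-component truth, their weight $(1,1,1,3,3)$ gives $H$ the order $6$, and $9/6$ is the learning coefficient. It is natural to ask when a learning coefficient can be obtained from one such count.

With two parameters, the infimum over coordinates and weights always equals $\lambda$ [16], [12]. With three parameters this can fail [16]. Arnold observed, however, that adding a quadratic form in new variables can remove the degeneracy of a Newton diagram, and he asked whether this is always possible [2]. Stevens [14] developed this technique, and McLean and Smith [11] recently answered Arnold's question negatively. Non-degeneracy is only a sufficient condition for a weight to give the correct number, so the numerical question is a separate one.

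In this paper we prove the following results.

1. A weighted blowup with auxiliary parameters attains the complex log canonical threshold of an ideal exactly when a complete intersection condition holds (Theorem 1).
2. The same condition governs the addition of quadratic forms to a function whose threshold is less than one. At an isolated critical point, an optimal choice of form, coordinates and weights always exists (Theorem 2).
3. For a multinomial model with three parameters, even the optimal choice exceeds the learning coefficient (Theorem 3).
4. For square reduced rank regression with true map zero, weighted blowups of the defining ideal at the origin miss the learning coefficient by an amount proportional to $d$ (Theorem 4).

Several ideas are borrowed. Introducing a variable together with a multiplier is the basic trick of [14]. Re-embedding by generators of a graded ring is due to Teissier [15]. Discrepancy computations on Rees algebras are standard in K-stability [3], [9]. The polynomials of Section 4 are a weighted variant of Freudenburg's [4], and the trace estimate in Proof 4 is the Kempf–Ness argument [7].

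## 2. Bayes Learning and Valuations

We work at a zero $\omega=0$ of an analytic $H$, with a smooth prior satisfying $\varphi(0)>0$. Up to logarithmic factors, the volume of $\{H\le\epsilon\}$ near $0$ has order $\epsilon^\lambda$.

Let $\mathcal O=\mathbf C[[\omega_1,\dots,\omega_d]]$, with maximal ideal $\mathfrak m$. A *valuation* of $\mathcal O$ will mean $v=a\operatorname{ord}_E$, where $a>0$ is rational and $E$ is a prime divisor over the origin on a smooth birational model. Its log discrepancy is $A(v)=a(1+\operatorname{ord}_E\mathrm{Jac})$, where $\mathrm{Jac}$ is the Jacobian of the model. For a nonzero ideal $I\subset\mathfrak m$, the complex log canonical threshold is

$$\operatorname{lct}(I)=\inf_v\frac{A(v)}{v(I)}.$$

A valuation attaining the infimum *computes* the threshold.

One has $\lambda\ge\operatorname{lct}(H)$. If $H$ is comparable to $\sum f_i^2$, then also $\lambda\ge\operatorname{lct}(f_1,f_2,\dots)/2$. Both inequalities hold because the real threshold is a minimum over only the real divisors of a resolution [13].

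For a new variable $t$, we extend $v$ by

$$\tilde v\Big(\sum_k h_kt^k\Big)=\min_k\,\big(v(h_k)+k\big).$$

This valuation is divisorial and has log discrepancy $A(v)+1$.

We use the following known results.

**(F1)** A discrete rank one valuation centered at $\mathfrak m$ whose residue field has transcendence degree at least $d-1$ over $\mathbf C$ is divisorial (Zariski–Abhyankar; see [8, Lemma 2.45]).

**(F2)** Divide the irreducible components of the zero set of $r$ nonunits of $\mathbf C[[u_1,\dots,u_n]]$ into two nonempty groups. Then the two unions meet in dimension at least $n-r-1$ [6].

**(F3)** An analytic germ in $\mathfrak m^2$ is, after a change of coordinates, a sum of squares of coordinates plus a germ of order at least three in the remaining variables. The latter germ is unique up to a change of coordinates. If $f$ has an isolated critical point, there is $K$ such that every series congruent to $f$ modulo $\mathfrak m^K$ is equivalent to $f$ [5, Section I.2].

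**(F4)** Let $X_0$ be a normal Cartier divisor with log terminal singularities in a normal Gorenstein variety $X$. Then every divisor over $X$ with center in $X_0$, other than $X_0$ itself, has positive log discrepancy for the pair $(X,X_0)$ [8, Theorem 5.50].

## 3. Proposed Method

A *weight* $s$ is a vector of positive integers, and $|s|$ is the sum of its entries. We write $\operatorname{ord}_sF$ for the least weighted degree of a monomial of $F$. The weighted blowup with weight $s$ proposes the number $|s|/\operatorname{ord}_sF$.

**Stable Weighted Blowup.** Let $0\ne f\in\mathfrak m^2$ be convergent. Choose $p\ge0$, arbitrary complex coordinates $u$ centered at the origin of $\mathbf C^{d+p}$, and a weight $s$ for $u$. We call this choice a *stable weighted blowup* of $f$. Its *value* is

$$\frac{|s|}{\operatorname{ord}_sF}-\frac p2,\qquad F(u)=f(\omega)+\theta_1^2+\dots+\theta_p^2. \tag{1}$$

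Let $\sigma(f)$ be the infimum of all values. Real nondegenerate quadratic forms of every signature are included. Formal coordinates may be used, since truncating them at high order does not change (1).

For fixed coordinates, the infimum of $|s|/\operatorname{ord}_sF$ is the reciprocal of the Newton distance of $F$. Thus $\sigma(f)$ is also the infimum of the numbers that Newton diagrams can supply.

**Example 1** *Let $q=\sum_{i=1}^ha_ib_i$ and $H=q^2+\sum_i(a_i^{2n}+b_i^{2n})$, where $h\ge2$ and $n\ge3$. The set $\{|\omega|\le t,\ |q|\le t^n\}$ has volume of order $t^{2h+n-2}$, so*

$$\lambda=\frac12+\frac{h-1}{n}.$$

*In any real coordinates, $\operatorname{ord}_sH\le2\operatorname{ord}_sq\le2|s|/h$, because $q$ has a nondegenerate Hessian. Ordinary weighted blowups therefore give at least $h/2$. On the other hand, putting $\theta=\eta-q$ gives*

$$H-\theta^2=2\eta q-\eta^2+\sum_i(a_i^{2n}+b_i^{2n}).$$

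*With weight $1$ for $a_i,b_i$ and weight $2n-2$ for $\eta$, the value is exactly $\lambda$.*

**Presentation.** Auxiliary parameters can also be introduced through constraints. A *presentation* consists of a surjective local $\mathbf C$-algebra homomorphism

$$\pi:\mathbf C[[u_1,\dots,u_{d+r}]]\to\mathcal O,$$

generators $g_1,\dots,g_r$ of its kernel, and a weight $s$ for $u$. The linear parts of the $g_j$ are necessarily independent. Put

$$l_j=\operatorname{ord}_sg_j,\qquad c=|s|-\sum_jl_j,$$

$$W_k=\pi\{h:\operatorname{ord}_sh\ge k\},\qquad D_k=\sum_{a,b\ge1,\ a+b\ge k}W_aW_b.$$

We call $c$ the *cost*. It is the weight of the volume element $\delta(g_1)\cdots\delta(g_r)\,du$. The ideal $D_k$ is the image of the series of weighted order at least $k$ that have no constant or linear term.

If $I\subset W_L$ with $L\ge1$, the weighted blowup proposes $c/L$ for the threshold of $I$. Multiplying $s$ and $L$ by a positive integer leaves this number unchanged.

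Define

$$n(k)=\#\{i:s_i\ge k\}-\#\{j:l_j\ge k\}.$$

For $k\ge1$, the space $W_k/D_k$ is spanned by the $u_i$ with $s_i\ge k$. The linear parts of the $g_j$ with $l_j\ge k$ give independent relations among them. Hence

$$c=\sum_{k\ge1}n(k),\qquad n(k)\ge\dim W_k/D_k\ge0. \tag{2}$$

*Truncation at $T$* replaces each $s_i$ by $\min(s_i,T)$. A series of order at least $k$ then has order at least $\min(k,T)$. So the new cost is at most

$$\sum_i\min(s_i,T)-\sum_j\min(l_j,T)=\sum_{k=1}^Tn(k). \tag{3}$$

**Condition (CI).** An ideal $I$ satisfies (CI) if there is a finite nonempty set of integer-valued valuations $v_i$ with the following properties. Each $v_i$ computes $\operatorname{lct}(I)$, the numbers $v_i(I)$ are equal, and the graded ring of the filtration

$$\{h\in\mathcal O: v_i(h)\ge k\text{ for all }i\},\qquad k=0,1,2,\dots \tag{4}$$

is a complete intersection. The last condition means that the ring is a positively graded polynomial ring in finitely many variables modulo a homogeneous regular sequence.

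If only one valuation $v$ computes the threshold, up to scale, then (CI) says that $\operatorname{gr}_v\mathcal O$ is a complete intersection.

**Theorem 1** *Let $0\ne I\subset\mathfrak m$ be an ideal. Every presentation with $I\subset W_L$ satisfies $c/L\ge\operatorname{lct}(I)$. Equality holds for some presentation and some $L$ if and only if $I$ satisfies (CI).*

**Proof 1** *Step 1: valuations attached to a presentation.* Put $W_k=\mathcal O$ for $k\le0$ and $U_i=t^{-s_i}\pi(u_i)$. Define

$$\mathcal R=\bigoplus_{k\in\mathbf Z}W_kt^{-k}=\mathcal O[t,U_1,\dots,U_{d+r}],\qquad B=\mathcal R/t\mathcal R=\bigoplus_{k\ge0}W_k/W_{k+1}.$$

The ring $B$ is a quotient of $\mathbf C[U]/(\bar g_1,\dots,\bar g_r)$, where $\bar g_j$ is the part of $g_j$ of weighted degree $l_j$.

The domain $\mathcal R$ is catenary, and its maximal ideal $(t,U)$ has height $d+1$ by the dimension formula. Hence $\dim\mathcal R/\mathfrak p=d$ for every minimal prime $\mathfrak p$ of $t\mathcal R$.

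Fix such a $\mathfrak p$. Take a discrete valuation dominating $\mathcal R_{\mathfrak p}$, scaled to have value $1$ on $t$, and let $v$ be its restriction to $\mathcal O$. If $\operatorname{ord}_sh\ge k$ and $h_k$ is the part of $h$ of degree $k$, then

$$v(\pi h)\ge k,\quad\text{with equality if and only if }h_k(U)\notin\mathfrak p. \tag{5}$$

Renumber the variables so that $U_1,\dots,U_d$ are algebraically independent modulo $\mathfrak p$, and put $y_i=\pi(u_i)$ for $i\le d$. By (5), $v(y_i)=s_i$, and the $v$-leading terms of the $y_i$ are algebraically independent. By (F1), $v=a\operatorname{ord}_E$ for some divisor $E$ over the origin.

*Step 2: the inequality.* Take coordinates $\xi$ at a general point of $E=\{\xi_1=0\}$, and write $y_i=\xi_1^{a_i}\phi_i(\xi)$ with $\phi_i|_E\ne0$. The leading terms $\xi_1^{a_i}\phi_i|_E$ are algebraically independent. Their Jacobian is therefore nonzero, and it has degree $\sum a_i-1$ in $\xi_1$. The chain rule gives

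$$A(v)+v\Big(\det\frac{\partial y}{\partial\omega}\Big)=\sum_{i\le d}s_i. \tag{6}$$

Let $J=\det(\partial g_j/\partial u_i)_{j\le r,\,i>d}$. Lifts of $\omega_1,\dots,\omega_d$, together with $g_1,\dots,g_r$, form a coordinate system. So $\det(\partial y/\partial\omega)$ is a unit times $\pi(J)$.

The series $J$ has order at least $\sum l_j-\sum_{i>d}s_i$. Its part of that degree is $\bar J=\det(\partial\bar g_j/\partial U_i)_{j\le r,\,i>d}$. By (5) and (6),

$$A(v)\le c,\quad\text{with equality if and only if }\bar J\notin\mathfrak p. \tag{7}$$

Consequently

$$L\operatorname{lct}(I)\le v(I)\operatorname{lct}(I)\le A(v)\le c. \tag{8}$$

*Step 3: equality implies (CI).* Suppose $c=L\operatorname{lct}(I)$. For every $\mathfrak p$, (7) and (8) show that $v$ computes the threshold, that $v(I)=L$, and that $\bar J\notin\mathfrak p$. Thus

$$Y=\operatorname{Spec}\mathbf C[U]/(\bar g_1,\dots,\bar g_r)$$

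is smooth of dimension $d$ at the generic point of each component of $\operatorname{Spec}B$. We show that $Y$ has no other components.

Let $\mathcal Y\subset\operatorname{Spec}\mathbf C[[U,t]]$ be defined by the $r$ series

$$t^{-l_j}g_j(t^{s_1}U_1,\dots,t^{s_{d+r}}U_{d+r}).$$

Its fiber at $t=0$ is the germ of $Y$, and all its components have dimension at least $d+1$. Its coordinate ring modulo $t$-power torsion is the completion of $\mathcal R$ at $(t,U)$, because saturation by $t$ commutes with completion. Hence the components not contained in $\{t=0\}$ meet $\{t=0\}$ exactly in the germ of $\operatorname{Spec}B$.

Suppose that some component of $\mathcal Y$ lies in $\{t=0\}$. By (F2), one such component meets $\operatorname{Spec}B$ in dimension at least $d$. It therefore contains a component of $\operatorname{Spec}B$. Then $Y$ has dimension at least $d+1$ along that component, which is a contradiction.

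So $Y$ and $\operatorname{Spec}B$ agree as sets near the origin, and hence everywhere, since both are cones. It follows that the $\bar g_j$ form a regular sequence. The scheme $Y$ is Cohen–Macaulay and generically reduced, so it is reduced. Therefore $B=\mathbf C[U]/(\bar g_1,\dots,\bar g_r)$.

Since $B$ is reduced, each $\mathcal R_{\mathfrak p}$ is a discrete valuation ring with uniformizer $t$. The corresponding valuation $v_{\mathfrak p}$ is integer-valued. Every nonzero element of $B$ lies outside some $\mathfrak p$, so (5) gives

$$W_k=\{h:v_{\mathfrak p}(h)\ge k\text{ for all }\mathfrak p\}.$$

This proves (CI).

*Step 4: (CI) implies equality.* Let $L=v_i(I)$, and write the graded ring of (4) as $B=\mathbf C[U]/(\bar g_1,\dots,\bar g_r)$ with a homogeneous regular sequence. Lift the $U_i$ to $\mathcal O$ to define $\pi$, and put $s_i=\deg U_i$.

By Chevalley's lemma, (4) defines the $\mathfrak m$-adic topology. Successive approximation then shows that $\pi$ is surjective, that $W_k$ is the filtration (4), and that $\ker\pi$ is generated by lifts $g_j$ of the $\bar g_j$. These lifts form a regular sequence, so there are $d+r$ variables. We have obtained a presentation with $I\subset W_L$.

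The centers of the $\tilde v_i$ on $\mathcal R$ are prime ideals whose intersection is $t\mathcal R$. Hence $B$ is reduced, and each minimal prime $\mathfrak p$ of $t\mathcal R$ is the center of some $\tilde v_i$. Since $\mathcal R_{\mathfrak p}$ is a discrete valuation ring, the valuation of Step 1 is this $v_i$.

The local ring of $B$ at $\mathfrak p$ is a finite separable field extension of $\mathbf C(U_1,\dots,U_d)$. So $\bar J\notin\mathfrak p$. By (7), $c=A(v_i)=L\operatorname{lct}(I)$. ∎

A stable weighted blowup may mix old and new variables arbitrarily. The next theorem shows that it can nevertheless be replaced by a presentation.

**Theorem 2** *Let $0\ne f\in\mathfrak m^2$ be convergent.*

*(i) For any real number $\beta$, there is a stable weighted blowup of $f$ with value at most $\beta$ if and only if there is a presentation with $f\in D_L$ and $c/L\le\beta$. In particular, $\sigma(f)\ge\operatorname{lct}(f)$.*

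*(ii) If $\operatorname{lct}(f)<1$, then some stable weighted blowup has value $\operatorname{lct}(f)$ if and only if the ideal $(f)$ satisfies (CI).*

*(iii) If $f$ has an isolated complex critical point, then $\sigma(f)$ is attained, and is therefore rational.*

**Proof 2** (i) Take a stable weighted blowup in analytic coordinates. Scale $s$ so that $L=\operatorname{ord}_sF$ is even. Let $\rho$ be the rank of the Hessian of $f$ at $0$.

Choose a set $\mathcal J$ of $p+\rho$ indices on which the Hessian of $F$ has a nonsingular principal submatrix. Put $g_j=\partial F/\partial u_j$ for $j\in\mathcal J$. By the Morse lemma with parameters and (F3), $f$ is equivalent to the restriction of $F$ to $\{g_j=0,\ j\in\mathcal J\}$ plus $\rho$ squares.

Call $u_j$ *heavy* if $j\in\mathcal J$ and $s_j>L/2$. Lower the weight of every heavy variable to $L/2$. Then $g_j$ has order at least $\min(L-s_j,L/2)$, and

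$$\min(s_j,L/2)-\min(L-s_j,L/2)=s_j-L/2.$$

So the cost is at most $|s|-(p+\rho)L/2$, where $s$ is the original weight. Modulo the $g_j$, the function $F$ equals

$$F-\sum_{u_j\text{ heavy}}u_j\frac{\partial F}{\partial u_j}.$$

This series has no constant or linear term, and no monomial of degree exactly one in the heavy variables. Its order for the new weights is therefore at least $L$. Adjoin $\rho$ free variables of weight $L/2$ for the remaining squares. The resulting presentation has $f\in D_L$ and $c/L\le|s|/L-p/2$.

Conversely, suppose $f\in D_L$, and scale so that $L\ge2$. Choose a lift $\tilde f$ of order at least $L$ without constant or linear terms, and put

$$F=\tilde f(u)+\sum_{j=1}^r\eta_jg_j(u). \tag{9}$$

In coordinates $(\omega,g)$ we have $\tilde f=f(\omega)+\sum a_jg_j$ with $a_j(0)=0$. Hence $F=f+\sum(\eta_j+a_j)g_j$ is equivalent to $f$ plus $2r$ squares.

Truncate at $L-1$. The order of $\tilde f$ remains at least $L$, since each of its monomials has at least two factors. Give $\eta_j$ the positive weight $L-\min(l_j,L-1)$. Then $F$ has order at least $L$, and by (2) and (3) the value is at most $c/L$.

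(ii) Necessity follows from (i) and Theorem 1. For sufficiency, take a presentation with $f\in W_L$ and $c/L=\operatorname{lct}(f)<1$.

Suppose $f\notin D_L$. Then $n(L)\ge1$ by (2). Truncation at $L-1$ gives a presentation of cost at most $c-1$ with $f\in W_{L-1}$. Since $(c-1)/(L-1)<c/L$, this contradicts Theorem 1. Thus $f\in D_L$, and (i) applies.

(iii) Take $K\ge3$ as in (F3), and put $n=\dim\mathfrak m/\mathfrak m^K$. We first reduce any presentation with $f\in D_L$ to one with $n$ variables. In this argument, bars denote images in $\mathcal O/\mathfrak m^K$.

Choose a basis $b_1,\dots,b_n$ of $\bar{\mathfrak m}$ and weights $s'_i$ such that $\bar W_k$ is spanned by the $b_i$ with $s_i'\ge k$, for every $k\ge1$. Then $\bar D_k$ is spanned by the products $b_ib_j$ with $s_i'+s_j'\ge k$.

Select a basis of $\bar{\mathfrak m}^2$ greedily from these products, in decreasing order of $s_i'+s_j'$. For each of the $n-d$ selected products $b_ib_j=\sum_e\gamma_eb_e$, take the equation

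$$u_iu_j-\sum_e\gamma_eu_e.$$

It has order $s'_i+s'_j$, and the linear parts of these equations are independent. They define a regular local ring of dimension $d$ that maps onto $\mathcal O/\mathfrak m^K$. This map lifts to an isomorphism with $\mathcal O$, so we obtain a new presentation. It satisfies

$$n'(k)=\dim\bar W_k-\dim\bar D_k\le n(k),$$

and its cost is at most $c$.

Since $\bar f\in\bar D_L$, some quadratic form in $u$ of weighted order at least $L$ represents $f$ modulo $\mathfrak m^K$. By (F3), it represents a germ equivalent to $f$. Formula (9) now produces a polynomial $F$ of degree at most three in $2n-d$ variables.

Such polynomials have only finitely many possible supports. For each support that occurs, minimize $\sum s_i$ over real $s_i\ge0$, subject to every monomial having weight at least $1$. Each of these linear programs has a rational optimum. The least optimum, minus $n-d$, is $\sigma(f)$.

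It remains to remove zero weights from an optimum. Let $S_0=\{i:s_i=0\}$ and $S_1=\{i:s_i\ge1\}$. On the coordinate subspace $\mathbf C^{S_0}$, the derivative $\partial F/\partial u_i$ vanishes identically unless $i\in S_1$. The critical point is isolated, so $|S_1|\ge|S_0|$.

For a small rational $\epsilon>0$, replace the weights on $S_0$ by $\epsilon$ and those on $S_1$ by $1-\epsilon$. Every monomial still has weight at least $1$, because $F$ has no linear term. The sum of the weights has not increased. ∎

For $H=\sum f_i^2$, a presentation with all $f_i\in W_L$ has $H\in D_{2L}$. Part (i) converts it into a stable weighted blowup of value at most $c/(2L)$, with no restriction on the size of the threshold.

## 4. Application to Multinomial Distributions and Reduced Rank Regression

Let $\omega=(x,y,z)$, and define

$$P=xz-y^2,\qquad T=x^3+2xyP+zP^2,\qquad (f_1,f_2,f_3)=(z^{72},P^9,T^4).$$

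The only common complex zero of the $f_i$ is the origin.

Fix $\kappa_1,\kappa_2,\kappa_3>0$ with sum $1$. Consider the multinomial distribution with $m\ge1$ trials and six categories, whose probabilities are

$$\frac{\kappa_i}{2}\big(1+f_i(\omega)\big),\qquad\frac{\kappa_i}{2}\big(1-f_i(\omega)\big)\qquad(i=1,2,3).$$

The parameter ranges over a small neighborhood of the true parameter $0$. The Kullback information is

$$H(\omega)=-\frac m2\sum_{i=1}^3\kappa_i\log\big(1-f_i(\omega)^2\big). \tag{10}$$

**Theorem 3** *For $\kappa$ outside a proper algebraic subset of the simplex, the function (10) has an isolated complex critical point, and*

$$\lambda=\operatorname{lct}(H)=\frac{71}{864}<\sigma(H).$$

*Thus the values of all stable weighted blowups of $H$ exceed $\lambda$ by at least a fixed positive amount.*

**Proof 3** *Step 1: the valuation.* Put $R=x^2+yP$ and $S=xy+zP$. Direct expansion gives

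$$y=\frac{R-x^2}{P},\quad z=\frac{P+y^2}{x},\quad S=\frac{yR+P^2}{x},\quad T=\frac{R^2+P^3}{x}, \tag{11}$$

$$dx\wedge dP\wedge dR=-xP\;dx\wedge dy\wedge dz. \tag{12}$$

So $(x,P,R)$ are birational coordinates. Let $v$ be the monomial valuation in these coordinates with weights $(34,48,71)$. By (11), the leading terms are the following Laurent monomials.

| function | $z$ | $y$ | $x$ | $P$ | $S$ | $R$ | $T$ |
|---|---|---|---|---|---|---|---|
| leading term | $x^3/P^2$ | $-x^2/P$ | $x$ | $P$ | $-xR/P$ | $R$ | $R^2/x$ |
| $v$ | 6 | 20 | 34 | 48 | 57 | 71 | 108 |

Thus $v$ is centered at the origin, and $v(f_i^2)=864$ for each $i$. By (12), $A(v)=71$.

*Step 2: the graded ring.* The exponent vectors of the leading terms of $z,P,T$ are

$$(3,-2,0),\qquad(0,1,0),\qquad(-1,0,2).$$

They span a sublattice of index $6$ in $\mathbf Z^3$. Let $\Gamma$ be the semigroup of all lattice points in their cone. In this basis, the leading exponents of

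$$1,\quad y,\quad x,\quad S,\quad R,\quad yR \tag{13}$$

are respectively

$$0,\quad(\tfrac23,\tfrac13,0),\quad(\tfrac13,\tfrac23,0),\quad(\tfrac12,0,\tfrac12),\quad(\tfrac16,\tfrac13,\tfrac12),\quad(\tfrac56,\tfrac23,\tfrac12).$$

These are the six lattice points of the fundamental parallelepiped. Hence the products of (13) with monomials in $z,P,T$ have each point of $\Gamma$ as leading exponent exactly once. In particular, these products are linearly independent.

The products are homogeneous for the grading $\deg(x,y,z)=(3,2,1)$. The generating series of their degrees is

$$\frac{1+t^2+t^3+t^5+t^6+t^8}{(1-t)(1-t^4)(1-t^9)}=\frac1{(1-t)(1-t^2)(1-t^3)}.$$

They therefore form a basis of $\mathbf C[x,y,z]$, and $\operatorname{gr}_v\mathcal O=\mathbf C[\Gamma]$.

This ring is free over the polynomial ring in the leading terms of $z,P,T$. Its quotient by these three elements has length $6$, with basis (13). In the quotient, all products of two of $y,x,S,R$ vanish except $yR=xS$, as the exponent vectors show. So the quotient has a one-dimensional socle and embedding dimension $4$.

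It follows that $\mathbf C[\Gamma]$ is Gorenstein. It is not a complete intersection, because an Artinian complete intersection of embedding dimension $4$ has length at least $2^4$.

*Step 3: uniqueness for the ideal.* Let $\mathfrak b=(f_1^2,f_2^2,f_3^2)$, and put

$$X=\operatorname{Spec}\bigoplus_{k\in\mathbf Z}\{h\in\mathbf C[x,y,z]:v(h)\ge k\}\,t^{-k}.$$

By the basis of Step 2, the ring of $X$ is finite over $\mathbf C[t,\,t^{-6}z,\,t^{-48}P,\,t^{-108}T]$.

The divisor $X_0=\{t=0\}=\operatorname{Spec}\mathbf C[\Gamma]$ is normal, toric and Gorenstein, hence log terminal. Its complement is $\mathbf C^3\times\mathbf C^*$. Thus $X$ is normal and Gorenstein, and $\operatorname{ord}_{X_0}=\tilde v$. Since $A(v)=71$, the form

$$t^{-72}\,dx\wedge dy\wedge dz\wedge dt$$

has divisor $-X_0$.

Let $w$ be any valuation of $\mathcal O$, scaled so that $w(\mathfrak b)=864$. Then $w(z)\ge6$, $w(P)\ge48$ and $w(T)\ge108$. By finiteness, $\tilde w$ has a center on $X$, and this center lies in $X_0$. The form above shows that its log discrepancy for $(X,X_0)$ is $A(w)-71$.

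By (F4), $A(w)\ge71$, with equality only for $w=v$. So $\operatorname{lct}(\mathfrak b)=\lambda_0:=71/864$, and only multiples of $v$ compute it.

*Step 4: passage to $H$.* Take a log resolution of $\mathfrak b$ that is an isomorphism outside the origin, with exceptional divisors $E_j$. Locally $f_i^2=\delta\phi_i$, where $\delta$ generates the pullback of $\mathfrak b$ and the $\phi_i$ have no common zero.

By Bertini's theorem, for general $\kappa$ the divisor $\sum\kappa_i\phi_i=0$ is smooth and transverse to all intersections of the $E_j$. By (10), the pullback of $H$ is $\delta H'$, where

$$H'\equiv\frac m2\sum_i\kappa_i\phi_i\pmod\delta.$$

Thus $H'=0$ is also smooth and transverse near the exceptional set. In particular, $H$ has an isolated critical point.

A reduced normal crossing divisor is log canonical. So every valuation $w$ satisfies

$$A(w)\ge\sum_jA(\operatorname{ord}_{E_j})\,w(E_j)+w(H')\ge\lambda_0w(\mathfrak b)+w(H')\ge\lambda_0w(H),$$

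where $w(E_j)$ is the value of a local equation of $E_j$. Since $\lambda_0<1$, equality forces $w(H')=0$, and then $w$ computes $\operatorname{lct}(\mathfrak b)$. Also $v(H)\ge864$. Hence $\operatorname{lct}(H)=\lambda_0$, and only multiples of $v$ compute it.

By Step 2, the ideal $(H)$ does not satisfy (CI). Theorem 2 now gives $\sigma(H)>\lambda_0$.

*Step 5: the learning coefficient.* We know that $\lambda\ge\operatorname{lct}(H)=\lambda_0$. For small $t>0$, consider the real region

$$(x,P,R)\in[t^{34},2t^{34}]\times[t^{48},2t^{48}]\times[t^{71},2t^{71}].$$

By (11), it shrinks to the origin, and $H=O(t^{864})$ on it. By (12), its volume has order $t^{71}$. Therefore $\lambda\le71/864$. ∎

Three is the least number of parameters for which $\sigma(H)>\lambda$ can occur. For one parameter this is immediate. For two parameters, $\lambda$ is already the infimum of the values with $p=0$ [16], [12].

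The gap can also be large in a standard model. Consider reduced rank regression with two $h\times h$ parameter matrices $M_1,M_2$ and true map zero. Here $d=2h^2$, the function $H$ is comparable to $\|M_1M_2\|^2$, and

$$\lambda=\tfrac12\lceil3h^2/4\rceil$$

by [1]. A presentation in which the entries of $M_1M_2$ lie in $W_L$ proposes $c/(2L)$ for $\lambda$.

**Theorem 4** *Every presentation at the origin in which all entries of $M_1M_2$ lie in $W_L$ satisfies $c/(2L)\ge h^2/2$. For even $h$, this exceeds $\lambda$ by at least $d/16$.*

**Proof 4** Let $V_k$ be the image of $W_k$ in $V=\mathfrak m/\mathfrak m^2$. Let $T_k$ be the image of $D_k$ in $\mathfrak m^2/\mathfrak m^3=\operatorname{Sym}^2V$. Let $Q\subset\operatorname{Sym}^2V$ be the span of the entries of $M_1M_2$, so that $\dim Q=h^2$.

By (2), $n(k)\ge\dim V_k$ for all $k\ge1$. For $k\le L$, the entries lie in $W_k\cap\mathfrak m^2$, so

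$$n(k)\ge\dim V_k+h^2-\dim(Q\cap T_k).$$

Summing over $k$ gives

$$c\ge h^2L+\sum_{k\ge1}\dim V_k-\sum_{k\ge1}\dim(Q\cap T_k). \tag{14}$$

Give $V$ the Hermitian metric in which the parameters are orthonormal, and write $\Pi$ for orthogonal projections. Put $\Lambda=\sum_k\Pi_{V_k}$. In an orthonormal basis adapted to the flag $(V_k)$, one sees that

$$\sum_k\Pi_{T_k}=\Lambda\otimes1+1\otimes\Lambda\quad\text{on }\operatorname{Sym}^2V.$$

Let $S_{ij}$ be the symmetric matrix of the quadratic form $(M_1M_2)_{ij}$, scaled to norm one. These matrices form an orthonormal basis of $Q$. The matrix $S_{ij}^2$ is $1/(2h)$ times the projection onto the variables in row $i$ of $M_1$ and column $j$ of $M_2$. Hence $\sum S_{ij}^2=\frac12\mathrm{Id}$, and

$$\sum_k\dim(Q\cap T_k)\le\sum_k\operatorname{tr}(\Pi_Q\Pi_{T_k})=2\operatorname{tr}\Big(\Lambda\sum_{i,j}S_{ij}^2\Big)=\operatorname{tr}\Lambda=\sum_k\dim V_k.$$

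Now (14) gives $c\ge h^2L$. ∎

Theorem 4 concerns the origin, and this model has other true parameters. They can be removed by adding $\sum_i\omega_i^{2e}$ to $\|M_1M_2\|^2$. Scaling the sublevel set by $\epsilon^{1/(2e)}$ shows that $\lambda$ increases by at most $h^2/e$. The bound of Theorem 4 still holds for the enlarged ideal, so for large $e$ nearly the whole gap remains.

## 5. Conclusion

We characterized the ideals whose complex threshold is attained by one weighted blowup with auxiliary parameters. For functions with threshold less than one, the same complete intersection condition governs the addition of quadratic forms. A multinomial model with three parameters violates the condition, and no such blowup approaches its learning coefficient.

The criterion decides the question for a learning coefficient when that coefficient equals the corresponding complex threshold. A criterion for machines whose real threshold is strictly larger remains to be found.
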